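\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{A Universal Approximation Ratio for Random Quadratic and Higher-Degree Assignment with a Fixed Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Layout of facilities on a grid, partitioning of a random graph, selection of a dense submatrix, and the search for ground states of Potts and vector spin glasses all lead to a quadratic assignment problem (QAP) with one random matrix. Here we give one approximation guarantee for all of them. We assume that the flows are independent with a common law of finite variance $\sigma_A^2$, or form a random graph of diverging degree. We assume that the distances are the values of a fixed symmetric H\"older continuous kernel at $N$ points of a cube, which allows any symmetric interaction between finitely many types of location. Then $O(N^2)$ operations suffice to gain, with high probability, the fraction $\pi/\sqrt{12}\approx0.9069$ of the difference between the optimal and random costs, up to an arbitrarily small multiple of $\sigma_AN^{3/2}$. For assignment problems of degree $p\ge3$, $O(N^p)$ operations give the fraction $\sqrt{\pi p}/(p+1)$. These fractions do not depend on the kernel, and need no assumption of convexity or of absence of an overlap gap. They exceed $96\%$ and $88\%$, respectively, of the ratio $2\sqrt p/(p+1)$ at which online algorithms stop in the related problem of finding a small dense subtensor. We do not close this remaining gap.
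\end{abstract}

\maketitle

Koopmans and Beckmann \cite{KB} introduced the quadratic assignment problem (QAP) as a model for placing $N$ facilities at $N$ locations, given the flows $A$ between facilities and the distances $B$ between locations. Lawler \cite{Lawler} also considered interactions among $p$ facilities at a time. For symmetric arrays, the cost of a permutation $\tau$ is
\begin{equation}
C(\tau)=\sum_{i_1<\dots<i_p}A_{i_1\dots i_p}\,B_{\tau(i_1)\dots\tau(i_p)} .
\end{equation}
The QAP is the case $p=2$, with each pair counted once.

In the worst case the QAP is hard even to approximate \cite{MMS}. For positive random data, on the other hand, all permutations have nearly the same cost \cite{BF}. The meaningful quantity is then the advantage over the mean cost
\[
C_{\rm rand}=\mu_A\sum_{i_1<\dots<i_p}B_{i_1\dots i_p},
\]
where $\mu_A$ and $\sigma_A$ denote the mean and standard deviation of a flow. Paul, Shao and Stanley \cite{PSS} took $A$ random and $B$ given. They argued with replicas that the optimal advantage is $\pm\sigma_Af(B)N^{3/2}$, and they estimated it by tabu search. For finitely many types of location, its value now follows from the theorem of Boursier, Chen, Ho, Issa and Mourrat on non-convex vector spin glasses \cite{BCHIM}. Neither work says how much of the advantage an efficient algorithm can collect.

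Earlier work on that question has proceeded model by model. For spherical and Ising spin glasses, the algorithms of Refs.~\cite{Subag,Montanari,AMS} reach the optimum when there is no overlap gap. Otherwise they reach a value that depends on the model, and for even models no Lipschitz algorithm does better \cite{HS}. Overlap gaps do occur in the QAP, for example for dense submatrices of small linear size \cite{GJS}. In landscapes close to the random energy model, greedy algorithms gain the fraction $\sqrt{8/9}\approx0.9428$, and online algorithms gain no more. This is known for small dense submatrices \cite{GL,BGG} and for the alignment of two sufficiently dense random graphs \cite{DGH}. For small subtensors of degree $p$ the corresponding fraction is $2\sqrt p/(p+1)$ \cite{BGG}. The greedy method does not keep this ratio elsewhere. In the Sherrington--Kirkpatrick model it reaches the energy $0.53$ \cite{ALR}, against an optimum of $0.76$. These results leave open whether some choice of $B$ is much harder than all the known examples.

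Here we show that this does not happen under the following two assumptions.
\begin{itemize}
\item[(A)] The flows $A_{i_1\dots i_p}$, $i_1<\dots<i_p$, are independent with a known common law $P$. Either $P$ is fixed and $0<\sigma_A<\infty$, or $P$ is a Bernoulli law depending on $N$ with $\sigma_A^2N^{p-1}\to\infty$.
\item[(B)] $B_{i_1\dots i_p}=b(y_{i_1},\dots,y_{i_p})$, where $y_1,\dots,y_N$ are arbitrary given points of $[0,1]^D$. The dimension $D$ and the symmetric H\"older continuous kernel $b$ do not depend on $N$.
\end{itemize}
Examples are listed in Appendix~\ref{types}. Put
\begin{equation}
c_2=\frac{\pi}{\sqrt{12}},\qquad c_p=\frac{\sqrt{\pi p}}{p+1}\quad(p\ge3).
\end{equation}

\begin{theorem}\label{main}
Fix $p\ge2$ and $\varepsilon>0$, and assume {\rm(A)} and {\rm(B)}. There is a randomized algorithm that uses $O(N^p)$ operations and returns a permutation $\tau$ such that
\begin{equation}
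C(\tau)-C_{\rm rand}\ \ge\ c_p\,(C_{\max}-C_{\rm rand})-\varepsilon\,\sigma_AN^{(p+1)/2}
\label{result}
\end{equation}
with probability tending to one as $N\to\infty$.
\end{theorem}

Replacing $b$ by $-b$ gives the same statement for minimization. The guarantee also holds when the spins are free.

\begin{corollary}\label{free}
Assume {\rm(A)} with $\mu_A=0$, let $b$ be as in {\rm(B)}, and let $\Sigma\subset[0,1]^D$ be a fixed nonempty compact set. The conclusion of Theorem~\ref{main} holds, with $C_{\rm rand}=0$, for the maximization of $\sum_{i_1<\dots<i_p} A_{i_1\dots i_p}b(s_{i_1},\dots,s_{i_p})$ over $s\in\Sigma^N$.
\end{corollary}

Several remarks are in order.
\begin{itemize}
\item If the optimal advantage is of order $\sigma_AN^{(p+1)/2}$, which for $p=2$ means $f(B)>0$, then every ratio below $c_p$ is attained.
\item The constant in the running time depends on $p$, $b$ and $\varepsilon$, and we do not claim that it is practical. An operation is an arithmetic step on real numbers, the drawing of a Gaussian variable, or the evaluation of a fixed function that does not depend on $N$.
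\item The problem of a dense subtensor of side $\delta N$ satisfies (B) for each $\delta>0$. In view of Ref.~\cite{BGG} we therefore expect that no constant above $2\sqrt p/(p+1)$ can hold for all kernels. We prove no hardness result, and we have not been able to raise $c_p$ to this value.
\end{itemize}

We first pass to a spin model. Appendix~\ref{reduction} shows that it suffices to treat $k$ types of location, with frequencies $\nu_N$ tending to a vector $\nu$ whose entries are positive. We identify the types with the basis vectors of $\mathbb R^k$, and $b$ with a symmetric multilinear form. With $n=N^{p-1}/(p-1)!$ and $e$ ranging over sets of $p$ facilities, the Hamiltonian is
\begin{equation}
H(s)=\frac1{\sqrt n}\sum_e a_e\,b(s_i:i\in e).
\label{H}
\end{equation}
The $a_e$ are independent and identically distributed, with mean $0$, variance $1$, and $|a_e|\le\delta_N\sqrt n$ for some $\delta_N\to0$. Let
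\[
f=\limsup_{N\to\infty}N^{-1}\,\E\max_s H(s),
\]
the maximum being over configurations with frequencies $\nu_N$. For $k\times k$ matrices define
\[
W(R_1,\dots,R_p)=\langle b,(R_1\otimes\dots\otimes R_p)b\rangle,\qquad \xi(R)=\frac1pW(R,\dots,R),\qquad Q=\diag\nu .
\]
The form $W$ is symmetric and multilinear, and it is nonnegative on positive semidefinite arguments. We write $W(\cdot,R_2,\dots,R_p)$ for the matrix that represents it as a function of its first argument.

The algorithm and the bound on $f$ both come from one process, which describes how a single facility gradually chooses its type. It is the vector form of the diffusion used by Auffinger and Chen \cite{AC}. Fix $\beta\ge1$, an integer $L$, and positive semidefinite matrices $\Gamma_1,\dots,\Gamma_L$. Put
\[
\Gamma_{L+1}=\beta^2I,\qquad \zeta_0=0,\qquad \zeta_l=(l-1)/L\quad(1\le l\le L+1).
\]
Let $\Phi(t,x)=\log\sum_\kappa\nu_\kappa e^{x_\kappa}-\beta^2(t-L)/2$ for $L\le t\le L+1$. Continue $\Phi$ backwards to $t=0$, and define $X_t$ and $m_t$, by requiring on each interval $[l-1,l]$ that
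\begin{gather}
\partial_t\Phi+\tfrac12\langle\Gamma_l,\nabla^2\Phi+\zeta_l\nabla\Phi\nabla\Phi^{T}\rangle=0,\label{pde}\\
dX_t=\zeta_l\Gamma_lm_t\,dt+dZ_t,\qquad m_t=\nabla\Phi(t,X_t).\label{sde}
\end{gather}
Here $Z$ is a Brownian motion started at $0$, with covariance $\Gamma_l$ per unit time on $[l-1,l]$. The starting point $X_0=h$ is chosen so that $m_0=\nu$. Then $m_t$ is a martingale with values in the probability simplex. Put $\delta m_0=\nu$, $\delta m_l=m_l-m_{l-1}$, and
\begin{equation}
\Delta_l=\E\,\delta m_l\,\delta m_l^T,\qquad
G=\E\,m_L\cdot Z_L,\qquad
\mathcal E=\frac1p\sum_{j_1,\dots,j_p=0}^{L+1}\zeta_{\max_rj_r}\,W(\Delta_{j_1},\dots,\Delta_{j_p}).
\end{equation}
In Appendix~\ref{upper} we use the theorem of Ref.~\cite{BCHIM} to show that every such process bounds the optimum.

\begin{proposition}\label{pupper}
There is a constant $K$, depending only on the form $b$, such that for all $\beta$, $L$, $\Gamma_1,\dots,\Gamma_L$ as above and all $0<c\le1$,
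\begin{equation}
c\beta f\le\tfrac12G+\tfrac12c^2\beta^2\mathcal E+K .
\label{ub}
\end{equation}
Moreover,
\begin{equation}
G\ge\sum_{l=1}^L\sum_{j=l+1}^{L+1}\zeta_j\langle\Gamma_l,\Delta_j\rangle,\qquad \E\,(1-|m_{L+1}|^2)\le\frac{k}{\beta^2}.
\label{Glow}
\end{equation}
\end{proposition}

As in incremental message passing \cite{Montanari,AMS}, each facility will run this process, driven by fields built from the earlier increments of the other facilities. If all facilities move in step, the terms of $\mathcal E$ whose largest index occurs twice have no counterpart in the lower bound on $G$. An overlap gap makes those terms large. We therefore let the facilities start at different times. The idea of a staggered schedule comes from spatially coupled codes and constraint satisfaction problems \cite{KRU,HMU}. There the instance is designed to have a band structure. Here the instance is given, and the loss caused by imposing a schedule on it determines $c_p$.

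A facility with delay $d$ takes its step $l$ at clock time $l+d$. Let $d_1,\dots,d_p$ be independent delays with a common, finitely supported law on the nonnegative integers. For $\bj=(j_2,\dots,j_p)\in\{0,\dots,L+1\}^{p-1}$ and $u\in\mathbb Z$, put
\begin{equation}
\Pi(u;\bj)=\Pr\Big(1+\max_{r\ge2}(j_r+d_r)=u\Big),\qquad
\alpha(u;\bj)=\E\sqrt{\Pi(u+d_1;\bj)} .
\label{alpha}
\end{equation}
Thus $\Pi$ is the law of the time at which the increments $j_2,\dots,j_p$ of $p-1$ other facilities become available. The algorithm reweights these increments so that every facility sees the same law of fields, whatever its delay. With $u\vee1=\max(u,1)$, the consistency condition is
\begin{equation}
\Gamma_l=\beta^2\sum_{\bj}\ \sum_{u:\,u\vee1=l}\alpha(u;\bj)^2\,W(\cdot,\Delta_{j_2},\dots,\Delta_{j_p}),\qquad1\le l\le L.
\label{fix}
\end{equation}
The next two statements are proved in Appendices~\ref{constants} and~\ref{algorithm}.

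\begin{proposition}\label{pdelay}
For each $\eta>0$ there are an integer $L$ and a law of delays such that, for all $j_1,\dots,j_p\in\{0,\dots,L+1\}$,
\begin{equation}
\sum_{r=1}^p\zeta_{j_r}\sum_{u<j_r}\alpha(u;\bj^{(r)})^2\ \ge\ c_p^2\,\zeta_{\max_rj_r}-\eta .
\label{delay}
\end{equation}
Here $\bj^{(r)}$ is the list $(j_1,\dots,j_p)$ with $j_r$ removed.
\end{proposition}

\begin{proposition}\label{palg}
For any $\beta$, $L$ and law of delays, equation (\ref{fix}) has a solution. For each solution and each $\eta>0$, one can compute probability vectors $\hat m_1,\dots,\hat m_N$ in $O(N^p)$ operations such that $H(\hat m)/N\ge G/\beta-\eta$ with probability tending to one. Their empirical law converges in probability to the law of $m_{L+1}$.
\end{proposition}

We now combine the three propositions. Take $\eta=\beta^{-2}$ in Proposition~\ref{pdelay}, and take any solution of (\ref{fix}). Substitute (\ref{fix}) in (\ref{Glow}). Since $\zeta_0=\zeta_1=0$, we obtain
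\[
G\ge\beta^2\sum_{j_1,\dots,j_p}W(\Delta_{j_1},\dots,\Delta_{j_p})\;\zeta_{j_1}\sum_{u<j_1}\alpha(u;\bj^{(1)})^2 .
\]
The weights $W(\Delta_{j_1},\dots,\Delta_{j_p})$ are symmetric and nonnegative. Their sum is at most $p\,\xi(Q)$, because $\sum_j\Delta_j\preceq Q$. We may therefore average over the distinguished index and apply (\ref{delay}) to each term. This gives
\[
G\ge c_p^2\beta^2\mathcal E-\xi(Q).
\]
Equation (\ref{ub}) with $c=c_p$ now yields
\begin{equation}
\frac G\beta\ \ge\ c_pf-\frac{K+\xi(Q)/2}{\beta}.
\label{final}
\end{equation}
By Proposition~\ref{palg} the algorithm attains the left side. Rounding $\hat m$ to an assignment loses $O(1/\beta)$ per facility (Appendix~\ref{reduction}). Taking $\beta$ large proves Theorem~\ref{main} and Corollary~\ref{free}. We never need to know which solution of (\ref{fix}) was chosen, or how replica symmetry is broken in the model.

In summary, for independent flows and any fixed symmetric H\"older kernel, at least $90\%$ of the leading-order optimal advantage in the QAP can be found in time linear in the size of the flow matrix. In degree $p$ the fraction is of order $p^{-1/2}$ or better. It remains open whether $c_p$ can be replaced by $2\sqrt p/(p+1)$, and whether assumption (B) can be removed.

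\appendix

\section{Reduction to finitely many types}
\label{reduction}

Throughout the appendices, $K$ denotes constants that do not depend on $N$, and ``with high probability'' means with probability tending to one. For independent centered variables $\tilde a_e$ and a finite family $\mathcal U$ of arrays, symmetrization and Hoeffding's inequality give
\begin{equation}
\E\max_{U\in\mathcal U}\Big|\sum_e\tilde a_eU_e\Big|\le K\Big[\log(2|\mathcal U|)\;\E\max_{U\in\mathcal U}\sum_e\tilde a_e^2U_e^2\Big]^{1/2}.
\label{max}
\end{equation}
If the arrays and the variances are bounded, the Efron--Stein inequality shows that such a supremum, with or without absolute values, has variance $O(N^p)$. Bounds on its mean on the scale $N^{(p+1)/2}$ therefore hold with high probability.

\emph{The kernel.} With $a_e=(A_e-\mu_A)/\sigma_A$ we have $C(\tau)-C_{\rm rand}=\sigma_A\sum_ea_eB_{\tau(e)}$. Choose a point in each dyadic cube of side $2^{-r}$, and let $b_r$ be $b$ evaluated at these points. If $\gamma$ is the H\"older exponent, then $\|b_{r+1}-b_r\|_\infty\le K2^{-\gamma r}$. As the positions of the facilities vary, $b_{r+1}-b_r$ produces at most $2^{D(r+1)N}$ arrays. By (\ref{max}), replacing $b$ by $b_r$ changes all advantages by at most
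\[
K\sigma_AN^{(p+1)/2}\sum_{r'\ge r}2^{-\gamma r'}\sqrt{r'+1}
\]
with high probability. We fix $r$ large and take the cubes as types.

\emph{The flows.} In the Bernoulli case $|a_e|\le1/\sigma_A=o(\sqrt n)$. For fixed $P$, set $a_e$ to zero when $|a_e|>n^{1/4}$, then recenter and rescale. The change in $a_e$ is centered and has variance $o(1)$. By (\ref{max}) it alters $H$ by $o(N)$, uniformly in $s$.

\emph{Changing a few types.} The variables $a_e^2-1$ have variance at most $\delta_N^2n$. Hence, for a family of at most $e^{KN}$ bounded arrays,
\begin{equation}
\E\max_{U\in\mathcal U}\Big|\sum_e(a_e^2-1)U_e\Big|=O(\delta_NN^p).
\label{squares}
\end{equation}
In particular, the maximum of $\sum_{e\cap I\neq\emptyset}a_e^2$ over sets $I$ of at most $\delta N$ facilities has mean at most $(\delta+o(1))N^p$. Apply (\ref{max}) to pairs of configurations. For each fixed $\delta>0$, with high probability,
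\begin{equation}
|H(s)-H(s')|\le K\sqrt\delta\,N\quad\text{whenever $s$ and $s'$ differ in at most $\delta N$ places.}
\label{ham}
\end{equation}
Similarly $\max|H|\le KN$. In both bounds $K$ depends only on the form $b$.

\emph{The frequencies.} Fix a finite $\delta$-net of the simplex, consisting of vectors with positive entries. The algorithm uses the point $\nu$ of the net closest to the actual frequencies. By (\ref{ham}) this changes the optimum, and the value of the output, by $O(\sqrt\delta\,N)$. By concentration, the optimum for frequencies $\nu_N$ is at most $(f+o(1))N$ with high probability. For Corollary~\ref{free}, keep only the cubes that meet $\Sigma$ and choose their points in $\Sigma$. Then run the algorithm for every $\nu$ in the net and return the best result.

\emph{Rounding.} Let $s_i^*$ be a most likely type under $\hat m_i$. Draw $s_i$ independently from the laws $\hat m_i$. By multilinearity, the conditional mean of $H(s)$ is $H(\hat m)$. The probability that $s_i\ne s_i^*$ is at most $1-|\hat m_i|^2$. By (\ref{Glow}) and Proposition~\ref{palg}, with high probability $s$ differs from $s^*$ in at most $2kN/\beta^2$ places and has frequencies $\nu+o(1)$. So (\ref{ham}) gives $|H(s^*)-H(\hat m)|\le KN/\beta$. Changing $O(N/\beta^2)$ entries of $s^*$ corrects its frequencies, at a further cost $KN/\beta$. Finally we assign the facilities of each type to the locations of that type in any order.

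\section{The upper bound}
\label{upper}

\emph{The process.} For $t\in[l-1,l]$ the solution of (\ref{pde}) is
\begin{equation}
\Phi(t,x)=\zeta_l^{-1}\log\E\exp\big[\zeta_l\Phi(l,x+Z_l-Z_t)\big],
\label{rec}
\end{equation}
read as a plain expectation when $\zeta_l=0$. Its spatial derivatives of positive order are bounded. The diffusion (\ref{sde}) is the Doob transform of $Z$ by the exponential weights in (\ref{rec}). Differentiating (\ref{rec}) once and twice shows that $m_t$ is a martingale, and that $\nabla^2\Phi(t,X_t)+\zeta_lm_tm_t^T$ is a martingale on $[l-1,l]$. Also $dm_t=\nabla^2\Phi\,dZ_t$.

Put $R_t=\E\,m_tm_t^T$ and $\chi_t=\E\nabla^2\Phi(t,X_t)$. Then $R_t$ increases, $R_l=\sum_{j\le l}\Delta_j$, and
\[
\Theta_l=\chi_t+\zeta_lR_t
\]
is constant for $t\in[l-1,l]$. It follows that
\begin{equation}
\chi_{l-1}-\chi_l=\zeta_l\Delta_l,\qquad \Theta_{l+1}-\Theta_l=(\zeta_{l+1}-\zeta_l)R_l .
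\label{steps}
\end{equation}

For any starting point $h$ we have $\nabla^2\Phi(0,h)=\chi_0\succeq\chi_L=\E(\diag m_L-m_Lm_L^T)$. This matrix is positive definite on the hyperplane $\sum_\kappa h_\kappa=0$. The function $\Phi(0,h)-\nu\cdot h$ is unchanged when a constant is added to all coordinates of $h$. It differs from $\max_\kappa h_\kappa-\nu\cdot h$ by a bounded amount, locally uniformly in $\Gamma$. It therefore has a unique minimizer $h$ on the hyperplane, and this $h$ gives $m_0=\nu$. The minimizer is continuous in $\Gamma$. So are the $\Delta_l$, since (\ref{rec}) expresses them as Gaussian integrals. With this choice of $h$ we have $\Theta_{L+1}=Q$.

By It\^o's isometry,
\[
G=\sum_{l\le L}\int_{l-1}^l\langle\Gamma_l,\chi_t\rangle\,dt .
\]
On $[l-1,l]$ we have $\chi_t\succeq\chi_l\succeq\sum_{j>l}\zeta_j\Delta_j$, by (\ref{steps}) and $\chi_{L+1}\succeq0$. This proves the first inequality in (\ref{Glow}). On $[L,L+1]$ the function $v=1-\tr R_t=\tr\chi_t$ satisfies
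\[
v'=-\beta^2\,\E\tr\big[(\nabla^2\Phi)^2\big]\le-\beta^2v^2/k .
\]
Hence $v(L+1)\le k/\beta^2$, which is the second inequality.

\emph{The result that we quote.} Let $\mathcal Q$ be the set of bounded, increasing, right-continuous paths from $[0,1)$ to the positive semidefinite $k\times k$ matrices. Consider a step path $q$ equal to $q_l=\Gamma_1+\dots+\Gamma_l$ on $[\zeta_l,\zeta_{l+1})$, where for the moment $0=\zeta_1<\dots<\zeta_{L+1}=1$ are arbitrary. Define
\begin{equation}
\Psi(q)=\min_h\big[\Phi(0,h)-\nu\cdot h\big]-\tfrac12\langle q_L,Q\rangle .
\label{Psi}
\end{equation}
This function extends to $\mathcal Q$ by continuity in $L^1$. Let $\tilde H$ be the centered Gaussian process with covariance $N\xi(N^{-1}\sum_is_i{s_i'}^{T})$, and let ${\rm Av}$ denote the average over configurations with frequencies $\nu_N$. Theorems 1.1 and 2.4 of Ref.~\cite{BCHIM} state that \emph{$\Psi$ is concave on $\mathcal Q$, and that for every $\gamma\ge0$}
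\begin{equation}
\lim_{N\to\infty}\frac1N\E\log{\rm Av}\,e^{\gamma\tilde H}
=\inf_{R\in\mathcal Q}\ \sup_{q\in\mathcal Q}\Big\{\Psi(q)+\frac12\int_0^1\langle q,R\rangle+\frac{\gamma^2}2\int_0^1\big[\xi(Q)-\xi(R)\big]\Big\}.
\label{hopf}
\end{equation}
No convexity of $\xi$ is required. In the notation of that paper, $\Psi(q)=-\varphi^\nu(q/2)$ and $t=\gamma^2/2$.

We may replace $\tilde H$ by $H$ in (\ref{hopf}). Indeed, $\tilde H$ is $(pN^{p-1})^{-1/2}$ times a sum over all ordered $p$-tuples with standard Gaussian coefficients. By (\ref{max}), tuples with a repeated index contribute $O(\sqrt N)$ uniformly. The remaining terms give (\ref{H}) with Gaussian $a_e$. The third derivative of $\log{\rm Av}\,e^{\gamma H}$ in $a_e$ is $O(n^{-3/2})$. So replacing the entries one at a time, by Lindeberg's method \cite{Chatterjee}, costs $O(N^pn^{-3/2}\,\E|a_e|^3)=o(N)$. Since there are at most $k^N$ configurations, the left side of (\ref{hopf}) is at least $\gamma f-\log k$.

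\emph{Proof of (\ref{ub}).} Let $q$ be the step path of our process. In (\ref{hopf}) choose the path $R$ equal to $R_l$ on $[\zeta_l,\zeta_{l+1})$. We claim that the supremum is then attained at $q$.

Differentiation of (\ref{rec}) gives $\partial\Phi(0,h)/\partial\Gamma_l=\Theta_l/2$. By (\ref{steps}), the expression in (\ref{Psi}), with $h$ held fixed, has derivative $-\frac12(\zeta_{l+1}-\zeta_l)R_l$ with respect to $q_l$. Inserting further levels with $\Gamma=0$ does not change the path $R$. Hence the derivative of this expression towards any step path $q'$ is $-\frac12\int\langle q'-q,R\rangle$. The function $\Psi$ lies below this expression and equals it at $q$. By concavity,
\[
\Psi(q')\le\Psi(q)-\frac12\int_0^1\langle q'-q,R\rangle .
\]
This extends to all $q'\in\mathcal Q$ by continuity, and the claim follows.

Let $I=\sum_{l\le L}\zeta_l\int_{l-1}^l\langle\Gamma_l,R_t\rangle\,dt$, so that $\sum_{l\le L}\langle\Gamma_l,\Theta_l\rangle=G+I$. Summation by parts in (\ref{steps}) gives
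\[
\Psi(q)+\frac12\int_0^1\langle q,R\rangle=\Phi(0,h)-\nu\cdot h-\tfrac12(G+I).
\]
By It\^o's formula, $\Phi(0,h)=\E\Phi(L,X_L)-I/2$. The function $\Phi(L,\cdot)$ is convex and vanishes at $0$, so
\[
\E\Phi(L,X_L)\le\E\,m_L\cdot X_L=\nu\cdot h+I+G .
\]
Thus the first two terms in (\ref{hopf}) sum to at most $G/2$.

For the last term, expand $\xi(R_{L+1})$ by multilinearity. The term with indices $j_1,\dots,j_p$ is absent from $\xi(R(\zeta))$ exactly when $\zeta<\zeta_{\max_rj_r}$. Therefore
\[
\int_0^1[\xi(Q)-\xi(R)]=\mathcal E+\xi(Q)-\xi(R_{L+1})\le\mathcal E+K/\beta^2 ,
\]
where we used $Q-R_{L+1}\succeq0$ and $\tr(Q-R_{L+1})\le k/\beta^2$. Taking $\gamma=c\beta$ completes the proof of Proposition~\ref{pupper}.

\section{Calculation of $c_p$}
\label{constants}

We begin with continuous delays. Let $Y,Y_2,\dots,Y_p$ be independent with density
\[
\rho(y)=\tfrac12\cosh^{-2}y\quad(p=2),\qquad \rho(y)=\exp(-y-e^{-y})\quad(p\ge3).
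\]
For $x\in\mathbb R^p$ put $\lambda_r=\log\sum_{r'\ne r}e^{x_{r'}}$. In both cases $\max_{r\ge2}(x_r+Y_r)$ has the law of $\lambda_1+Y$. This is trivial for $p=2$, and for $p\ge3$ it is the stability of the Gumbel law under maxima. Define
\[
\bar\alpha(v)=\E\sqrt{\rho(v+Y)},\qquad J(v)=\int_{-\infty}^v\bar\alpha(v')^2\,dv' .
\]
We claim that, for all $x$,
\begin{equation}
\sum_{r=1}^pJ(x_r-\lambda_r)\ge c_p^2 .
\label{cont}
\end{equation}

\emph{The case $p=2$.} The function $\bar\alpha=\rho*\sqrt\rho$ is even, so the left side of (\ref{cont}) equals $\int\bar\alpha^2$. At frequency $2\omega/\pi$, the Fourier transforms of $\rho$ and $\sqrt\rho$ are $\omega/\sinh\omega$ and $\pi/(\sqrt2\cosh\omega)$. Plancherel's identity gives
\[
\int\bar\alpha^2=\frac12\int_{-\infty}^\infty\frac{\omega^2\,d\omega}{\sinh^2\omega\,\cosh^2\omega}=\frac12\int_0^\infty\frac{v^2\,dv}{\sinh^2v}=\frac{\pi^2}{12}.
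\]

\emph{The case $p\ge3$.} The variable $e^{-Y}$ is exponential with mean one. With $z=e^{-v}$ we find
\[
\bar\alpha(v)=\int_0^\infty\sqrt{zy}\;e^{-y(1+z/2)}\,dy=\frac{\sqrt{\pi z}}{2\,(1+z/2)^{3/2}},\qquad J(v)=\frac{\pi}{(2+z)^2}.
\]
Let $\theta_r=e^{x_r}/\sum_{r'}e^{x_{r'}}$ and $\phi(\theta)=\theta^2/(1+\theta)^2$. Then $J(x_r-\lambda_r)=\pi\phi(\theta_r)$. With $\bar\theta=1/p\le1/3$ and $0\le\theta\le1$,
\[
\phi(\theta)-\phi(\bar\theta)-\phi'(\bar\theta)(\theta-\bar\theta)=\frac{(\theta-\bar\theta)^2(1-\bar\theta-2\theta\bar\theta)}{(1+\theta)^2(1+\bar\theta)^3}\ge0 .
\]
Since $\sum_r\theta_r=1$, summing over $r$ gives $\sum_r\phi(\theta_r)\ge p/(p+1)^2$. This proves (\ref{cont}).

\emph{Integer delays.} Let $w$ be large, and take $d=\lfloor wY\rfloor$ and $x_r=j_r/w$. Then
\[
\Pi(u;\bj^{(r)})=\Pr\big(\lfloor w(\lambda_r+Y)\rfloor=u-1\big).
\]
Because $\rho$ has bounded variation, the functions $w\,\Pi(\lfloor wv\rfloor;\bj^{(r)})$ and $\rho(v-\lambda_r)$ of $v$ differ by $O(1/w)$ in $L^1$, uniformly in the indices. Their square roots therefore differ by $o(1)$ in $L^2$. By Minkowski's inequality and the continuity of translations in $L^2$, so do $\sqrt w\,\alpha(\lfloor wv\rfloor;\bj^{(r)})$ and $\bar\alpha(v-\lambda_r)$.

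Changing the law of $d$ by $\delta'$ in total variation changes $\alpha(\cdot\,;\bj)$ by $O(\sqrt{\delta'})$ in $\ell^2$, uniformly in $\bj$. Adding a constant to all delays does not change $\alpha$. Given $\delta>0$, we can thus choose $w$ and a finitely supported law on the nonnegative integers such that, for all indices,
\[
\sum_{u<j_r}\alpha(u;\bj^{(r)})^2\ge J(x_r-\lambda_r)-\delta .
\]
Each of these sums is at most one, by Jensen's inequality.

Choose $v_0>0$ with $J(-v_0)\le\delta$. In (\ref{delay}), keep only those $r$ with $x_r\ge\max x-v_0$. For a discarded $r$ we have $\lambda_r\ge\max x$, so $J(x_r-\lambda_r)\le\delta$. For a kept $r$ we have $\zeta_{j_r}\ge\zeta_{\max j}-v_0w/L$. By (\ref{cont}), the left side of (\ref{delay}) is at least
\[
(c_p^2-p\delta)\,\zeta_{\max j}-p\,v_0w/L .
\]
Taking $\delta$ small and then $L$ large proves Proposition~\ref{pdelay}.

\section{Message passing}
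\label{algorithm}

\emph{Existence of a solution.} The lists $(\Delta_0,\dots,\Delta_{L+1})$ of positive semidefinite matrices with $\sum_l\Delta_l\preceq Q$ form a compact convex set. Equation (\ref{fix}) maps such a list to positive semidefinite matrices $\Gamma_l$, and the process (\ref{sde}) maps these to a new list in the set. Both maps are continuous (Appendix~\ref{upper}). Brouwer's theorem gives a solution. It does not depend on $N$ or on $A$, and it is built into the algorithm.

\emph{The process as a function of its fields.} For $l\le L$ let $z_l=Z_l-Z_{l-1}$. On $[l-1,l]$, write $Z_t$ as the linear interpolation of its endpoint values plus a Brownian bridge. Let the seed $\omega$ consist of these bridges and of the increments of $Z$ on $[L,L+1]$. It is independent of $z=(z_1,\dots,z_L)$. Solving (\ref{sde}) pathwise gives $m_l=F_l(z,\omega)$, where $F_l$ does not depend on $z_{l'}$ for $l'>l$. By Gronwall's inequality, the first two derivatives of $F_l$ in $z$ are bounded uniformly in $z$ and $\omega$. Write $\partial_lF$ for the Jacobian of $F_{L+1}$ in $z_l$. Gaussian integration by parts gives
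\begin{equation}
G=\E\,m_{L+1}\cdot Z_L=\sum_{l\le L}\tr\big(\E[\partial_lF]\,\Gamma_l\big).
\label{ibp}
\end{equation}

\emph{The algorithm.} We use cavity messages, as in Ref.~\cite{AMS2}, but remove whole groups of facilities. Let $M$ be a large constant. Give each facility $i$ a group $g_i\in\{1,\dots,M\}$ and a delay $d_i$ in the support of the delay law. Do this deterministically, so that the cell with group $g$ and delay $d$ has limiting frequency $\Pr(d)/M$. Each facility also draws a seed $\omega_i$ and standard Gaussian vectors $z'_{i,1},\dots,z'_{i,L}$, all independent.

For every set $S$ of groups and every $i$ with $g_i\notin S$, we define fields $z^S_{i,l}$ and messages $m^S_{i,l}=F_l(z_i^S,\omega_i)$ by downward induction on $|S|$. Put $S'=S\cup\{g_i\}$. Call $e=\{i,i_2,\dots,i_p\}$ admissible if its elements lie in $p$ distinct groups outside $S$. For such $e$ and for each $\bj$, let $u=1+\max_r(j_r+d_{i_r})-d_i$. Define
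\begin{align}
V^S_{i,l}(e)&=\sum_{\bj:\,u\vee1=l}\frac{\alpha(u;\bj)}{\sqrt{\Pi(u+d_i;\bj)}}\;b\big(\cdot,\delta m^{S'}_{i_2,j_2},\dots,\delta m^{S'}_{i_p,j_p}\big),\label{V}\\
z^S_{i,l}&=\frac\beta{\sqrt n}\sum_{e\ni i\ {\rm admissible}}a_eV^S_{i,l}(e)+\big(\Gamma_l-\vartheta_{|S|}\Gamma_{l,d_i}\big)^{1/2}z'_{i,l}.\label{field}
\end{align}
The denominators in (\ref{V}) are positive, and $V$ does not depend on the order of $i_2,\dots,i_p$. In (\ref{field}),
\[
\vartheta_{|S|}=\frac{(p-1)!}{M^{p-1}}\binom{M-1-|S|}{p-1}\in[0,1]
\]
is the limiting number of admissible sets divided by $n$. The matrix $\Gamma_{l,d}$ is the sum (\ref{fix}) restricted to terms with $\Pi(u+d;\bj)>0$. So $0\preceq\Gamma_{l,d}\preceq\Gamma_l$, and the square root exists.

The output is $\hat m_i=m^{\emptyset}_{i,L+1}$. There are at most $2^M$ sets $S$, so the number of operations is $O(N^p)$. The vectors $V$ are bounded independently of $M$ and $N$. The messages $m^S$ use no flow and no private randomness that involves a group in $S$.

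\emph{Step 1: the law of the fields.} We claim that for every $S$, every cell outside $S$, and every bounded measurable $\psi(z,\omega)$ that is continuous in $z$, the average of $\psi(z_i^S,\omega_i)$ over the cell converges in probability to $\E\psi(z,\omega)$.

We use downward induction on $|S|$. Fix a cell $(g,d)$ and condition on all the randomness that does not involve group $g$. This fixes the vectors $V$. An admissible set has only one element in $g$, so the pairs $(z_i^S,\omega_i)$ in the cell are conditionally independent and identically distributed.

The sums in (\ref{field}) for steps $l$ and $l'$ have conditional covariance $\beta^2n^{-1}\sum_eV^S_{i,l}(e)V^S_{i,l'}(e)^T$. By the induction hypothesis, its limit is $\vartheta_{|S|}$ times the expectation for $p-1$ independent copies of $m$ with independent delays. Martingale increments are orthogonal, so different lists $\bj$ do not interact. For given delays, each $\bj$ occurs in at most one step. A given value $u$ has probability $\Pi(u+d;\bj)$, which cancels the squared denominator in (\ref{V}). The limit is therefore $\vartheta_{|S|}\Gamma_{l,d}$ for $l=l'$, and zero otherwise.

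Each summand in (\ref{field}) is $O(\delta_N)$. By the central limit theorem, the conditional law of $z^S_i$ converges to that of $z$. It is independent of $\omega_i$, and the law of large numbers proves the claim. In particular, the empirical law of the $\hat m_i$ converges as stated.

\emph{Step 2: removing one group.} This is the step that uses the clock. Let
\[
\mathcal D_T=\max_{S,\ g\notin S}\ \frac1N\sum_{i:\,g_i\notin S\cup\{g\}}\ \sum_{l:\,l+d_i\le T}\big|m^S_{i,l}-m^{S\cup\{g\}}_{i,l}\big|^2 .
\]
Then $\mathcal D_0=0$. If $l+d_i\le T$, the vector (\ref{V}) involves only increments with $j_r+d_{i_r}\le T-1$.

Condition on the randomness that does not involve $g_i$, and compare (\ref{field}) for $S$ and for $S\cup\{g\}$. The sets $e$ that meet $g$ contribute variance $O(1/M)$ to the difference. The other sets contribute $O(\mathcal D_{T-1})$, because each other facility lies in $O(n/N)$ of them. The private noise contributes $O(1/M)$, because $\vartheta$ changes by $O(1/M)$ and the matrix square root is H\"older continuous with exponent $1/2$.

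The functions $F_l$ are bounded and Lipschitz, and the facilities in one group are conditionally independent. Hence, with high probability,
\[
\mathcal D_T\le K(\mathcal D_{T-1}+1/M),
\]
with $K$ independent of $M$. The clock stops at $T=L+1+\max_id_i$, which is also independent of $M$. So $\mathcal D_T\le K/M$ for all $T$, with high probability.

\emph{Step 3: the cost.} Write $b_e=b(\hat m_i:i\in e)$. The algorithm never reads $a_e$ if $e$ has two elements in one group. Such sets contribute $O(N^{p/2})$ in $L^2$ to $\sum_ea_eb_e$, which is negligible compared with $N\sqrt n$.

Divide the other sets into blocks, according to the $p$ groups that they meet. Fix a block and a facility $i$ in one of its groups. The messages $m^{\{g_i\}}$ do not depend on the flows of the block. So $\hat m_i$ depends on these flows only through the explicit factors $a_e$, $e\ni i$, in (\ref{field}). For $e$ in the block, let $b^0_e$ be the value of $b_e$ when $a_e$ is set to zero. Taylor's formula gives
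\begin{equation}
a_eb_e=a_eb_e^0+a_e^2\,\frac{\partial b_e}{\partial a_e}+O(|a_e|^3/n),
\label{taylor}
\end{equation}
where
\begin{equation}
\frac{\partial b_e}{\partial a_e}=\frac{\beta}{\sqrt n}\sum_{i\in e}\sum_{l\le L}b\big(\partial_lF(z_i^\emptyset,\omega_i)\,V^\emptyset_{i,l}(e),\hat m_{i_2},\dots,\hat m_{i_p}\big).
\label{deriv}
\end{equation}
The remainders in (\ref{taylor}) contribute $O(\delta_N)$ to $H(\hat m)/N$ in mean.

Next take $e\ne e'$ in the block, and average over $a_e$ and $a_{e'}$ only. Then
\[
\E[a_eb_e^0\,a_{e'}b^0_{e'}]=\E[a_{e'}b_e^0]\;\E[a_eb^0_{e'}].
\]
Each factor is $O(n^{-1/2})$, and both vanish when $e$ and $e'$ are disjoint. So $\sum_ea_eb_e^0$ has second moment $O(N^p+N^{2p-1}/n)=O(N^p)$, and it is negligible too.

On the block, $\sqrt n\,\partial b_e/\partial a_e$ is a sum of a bounded number of products $\prod_{i\in e}v_i$ with bounded $v_i$. A multilinear function of the $v_i$ is extremal at the vertices of a cube. Hence (\ref{squares}) allows us to replace $a_e^2$ by one in (\ref{taylor}). By Step 2, we may also replace $\hat m_{i_r}$ by $m^{\{g_i\}}_{i_r,L+1}$ in (\ref{deriv}). This changes $H(\hat m)/N$ by at most $KM^{-1/2}$, with $K$ independent of $M$. What remains of $H(\hat m)/N$ is
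\[
\frac\beta N\sum_i\sum_{l\le L}\tr\big(\partial_lF(z_i^\emptyset,\omega_i)\,\Lambda_{i,l}\big),\qquad
\Lambda_{i,l}=\frac1n\sum_{e\ni i\ {\rm admissible}}V^\emptyset_{i,l}(e)\;b\big(\cdot,m^{\{g_i\}}_{i_2,L+1},\dots,m^{\{g_i\}}_{i_p,L+1}\big)^T .
\]
The matrix $\Lambda_{i,l}$ depends on $i$ only through its cell. Since $\E\,\delta m_j\,m_{L+1}^T=\Delta_j$, Step 1 gives
\[
\Lambda_{i,l}\to\vartheta_0\sum_{\bj}\ \sum_{u:\,u\vee1=l}\alpha(u;\bj)\sqrt{\Pi(u+d_i;\bj)}\;W(\cdot,\Delta_{j_2},\dots,\Delta_{j_p}).
\]
By Step 1 again, the average of $\partial_lF$ over every cell tends to $\E[\partial_lF]$. Averaging over $d_i$ turns the square root into a second factor $\alpha(u;\bj)$. By (\ref{fix}) and (\ref{ibp}), the limit is $\vartheta_0G/\beta$. Since $\vartheta_0\to1$ as $M\to\infty$, this proves Proposition~\ref{palg}.

\emph{Finite precision.} We have counted an evaluation of $F_l$ as one operation. It can be replaced by an Euler scheme that uses finitely many Gaussian variables and has mean square error at most $\delta(1+|z|^2)$. The induction of Step 2 then shows that the output changes by $O(\delta)$ in mean square. By (\ref{Glow}), the rounded types change at a fraction $O(\beta^{-2}+\delta)$ of the facilities. By (\ref{ham}), the resulting loss can be absorbed in $\varepsilon$.

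\section{Matrix types}
\label{types}

Any symmetric function on a finite set of points extends to a symmetric Lipschitz kernel, and (\ref{result}) is unaffected in form by a rescaling of $B$. Assumption (B) therefore covers the following cases. The first three contain the grid, graph partitioning and bounded product matrices of Ref.~\cite{PSS}.
\begin{itemize}
\item Grid: $b(y,y')=\|y-y'\|$, for any norm in any fixed dimension.
\item Graph partitioning: $k$ types of prescribed sizes, with $b=1$ for different types and $b=0$ otherwise. For Bernoulli flows this gives the smallest and largest cuts of a random graph of diverging degree into parts of those sizes.
\item Product: $b(y,y')=yy'$ on a bounded interval. The values $0$ and $1$ give the densest subgraph or principal submatrix of linear size.
\item Indefinite: an arbitrary symmetric $k\times k$ matrix, with eigenvalues of both signs.
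\item Higher degree: partitioning of random hypergraphs, and dense subtensors of linear size.
\item Free spins: the Potts, XY, Heisenberg and Ising $p$-spin glasses, by Corollary~\ref{free}.
\end{itemize}
Matrices whose complexity grows with $N$ are not covered. Examples are a second random matrix and the cycle of the traveling salesman problem.

\end{document}
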